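# Exact Differentially Private Synthetic Data for the Knockoff Filter and the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a differentially private mechanism that turns a regression data set into a synthetic one following the Gaussian linear model exactly, with the same unknown coefficients and noise variance. Every fixed-X knockoff filter, and every other finite-sample procedure for this model, can be run on the output with its guarantee unchanged. Privacy holds for all inputs and exactness for all designs. If the design has $p$ columns and leverage at most $L$, the fraction of information lost is of order $L(\sqrt p/\epsilon+1/\epsilon^2)$, up to logarithms. We prove a matching lower bound.

## 1 Introduction

The Gaussian linear model supports a large body of finite-sample inference, from $t$- and $F$-tests to the knockoff filter [1], which selects variables with a controlled false discovery rate (FDR) [2]. Noise added for privacy generally invalidates these guarantees. Pournaderi and Xiang [3] observed that the knockoff filter tolerates suitably symmetric noise, and proposed one noisy release from which any knockoff statistic can be computed. As they note, their noise level depends on the data and on the unknown parameters, so their privacy guarantee is only local.

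In this work we ask for more: a release that is private in the worst case and is *itself a sample from the linear model*, with no approximation error. We construct one and determine its cost. For designs with $n$ rows and leverage of order $p/n$, the information lost is that of
$$\tilde\Theta\big(p^{3/2}/\epsilon+p/\epsilon^2\big)$$
observations, where the tilde hides logarithms. This price is paid once, for all later analyses together.

Private knockoff procedures with finite-sample FDR control are given in [4, 5] for the model-X setting, where the law of the covariates is known. Private regression with approximate or asymptotic inference is studied in [6, 7], and private least squares under leverage and residual bounds in [8]. Closest in aim is private Gaussian sampling [9, 10, 11], where privacy noise doubles as sampling noise. Those works treat i.i.d. inputs and allow an error in total variation; the outputs in [11] are exactly independent, but their law is approximate. We know of no earlier release that is exact and succeeds with high probability, even for a single normal mean.

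We use propose-test-release [12], Huber's joint estimate of regression and scale [13], and the whitening of least squares by added noise [14]. Our scores are modelled on those of Brown, Hopkins and Smith [15], and the first stage of Method II is a version of their covariance estimator, which uses the sampling mechanism of [16]. One lower bound uses fingerprinting [17, 18]; the exponent $3/2$ is known from covariance estimation [19]. The main new step is a correction that cancels exactly the distortion caused by clipping outliers, while changing the mechanism by only $O(\delta)$ on every input.

## 2 Preliminaries

### 2.1 Fixed-X Knockoff Filter

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$, and put $\Sigma=X^\top X$. The linear model is
$$y\sim\mathcal N(X\beta,\sigma^2I_n),\qquad \beta\in\mathbb R^p,\ \sigma>0. \tag{1}$$
The design has *leverage at most $L$* if $\Sigma$ is invertible and $x_i^\top\Sigma^{-1}x_i\le L$ for all $i$. This forces $L\ge p/n$. For i.i.d. Gaussian rows, $L=O((p+\ln n)/n)$ with high probability.

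Suppose that $n\ge2p$ and $\Sigma\succ0$. A knockoff matrix $\tilde X$ is built from $X$ so that $\tilde X^\top\tilde X=\Sigma$ and $X^\top\tilde X=\Sigma-D$, with $D\succeq0$ diagonal. A knockoff statistic $W\in\mathbb R^p$ is a function of $[X\ \tilde X]^\top[X\ \tilde X]$ and $[X\ \tilde X]^\top y$ such that exchanging column $j$ with its knockoff negates $W_j$ and changes nothing else. The filter selects $\{j:W_j\ge\hat t\}$, where $\hat t$ is the smallest nonzero value $t$ among the $|W_j|$ with
$$1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}. \tag{2}$$
It selects nothing if there is no such value. Under (1), the FDR, meaning the expected fraction of selected variables with $\beta_j=0$, is at most $q$ [1].

### 2.2 Differential Privacy

Two data sets $(X,y)$ are *neighbors* if they differ in one row. Entries are arbitrary real numbers.

**Definition 1 ([20]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal M(\mathcal D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal D')\in E)+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all events $E$.

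**Definition 2.** A mechanism $(X,y)\mapsto(X^*,y^*)$ is an *exact release* if the following hold under (1), for every $X$.

- The law of $X^*$ does not depend on $(\beta,\sigma)$.
- Given $X^*$, we have $y^*\sim\mathcal N(X^*\beta,\sigma^2I)$.

We write $\Sigma^*=X^{*\top}X^*$. The mechanism may *abort*, that is, return an empty data set, in which case $\Sigma^*=0$.

Since $\Sigma/\sigma^2$ is the Fisher information for $\beta$, we measure the quality of an exact release by comparing $\Sigma^*$ with $\Sigma$.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/10$, and
$$\Lambda=\ln(n/\delta),\qquad k=\lceil2\Lambda/\epsilon\rceil .$$
To *test* a score $Q\ge0$, draw $\xi$ with density proportional to $e^{-\epsilon|t-k/2|}$ on $(0,k)$, and abort unless $Q+\xi<k$. A score of $0$ always passes, and a score of at least $k$ never does.

The letters $C,c$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms.

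## 3 Main Results

**Theorem 1.** Let $p/n\le L\le1$.

(a) Suppose that
$$\alpha:=CL\Big(\frac{\sqrt{p\Lambda}}{\epsilon}+\frac{\Lambda^4}{\epsilon^2}\Big)\le\frac12 .$$
There is an $(\epsilon,\delta)$-differentially private exact release with the following property. For every design of leverage at most $L$ and every $(\beta,\sigma)$, with probability at least $1-\delta$, the output has at least $(1-\alpha)n$ rows and $\Sigma^*\succeq(1-\alpha)\Sigma$.

(b) Suppose that $L\ge Cp/n$ and $\delta\le\epsilon/(100p)$. If an $(\epsilon,\delta)$-differentially private exact release satisfies $\mathbb P(\Sigma^*\succeq(1-\alpha)\Sigma)\ge0.9$ for every design of leverage at most $L$, then
$$\alpha\ge c\,\min\Big\{1,\ L\Big(\frac{\sqrt p}{\epsilon}+\frac1{\epsilon^2}\Big)\Big\}.$$

No bound on $\beta$, $\sigma$, the entries or the condition number is needed. A wrong choice of $L$ can cause an abort, but it harms neither privacy nor exactness.

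We prove (a) with two methods. Method I generates responses for a prescribed Gram matrix, and Method II chooses that matrix privately.

### 3.1 Method I

The parameters are a public matrix $\Gamma\succ0$ and a number $\lambda\ge\max(p,128\Lambda)/n$. For a sufficiently large absolute constant $C_0$, set
$$\eta=\frac{C_0\lambda\Lambda^3}{\epsilon^2},\quad a=\frac n{128\Lambda},\quad \nu=n-k-p,\quad K=\lceil\eta n\rceil,\quad m=\nu-K .$$
We require $\eta\le1/20$. The output design $X^*\in\mathbb R^{m\times p}$ is $\Gamma^{1/2}$ followed by zero rows. Replacing $x_i$ by $\Gamma^{-1/2}x_i$ and $\beta$ by $\Gamma^{1/2}\beta$, we describe the method for $\Gamma=I$.

The idea is to add noise of covariance $\sigma^2(I-\Sigma^{-1})$ to the least-squares estimate. This noise is made from the norm of the residual, so $\sigma$ is not needed. Discarding $K$ residual dimensions protects that norm.

**Step 1 (design check).** Keep the first $n-k$ rows with $|x_i|^2\le\lambda$, or all such rows if there are fewer. Let $\Sigma^\circ$ be their Gram matrix. Test
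$$Q_1=\max\Big\{\#\{i:|x_i|^2>\lambda\},\ \frac{1+2\eta-\lambda_{\min}(\Sigma^\circ)}{\lambda}\Big\}.$$
In Steps 2–4, the symbols $X,y,\Sigma$ refer to the kept rows.

**Step 2 (robust fit).** Let $\rho(t)=t^2/2$ for $|t|\le1$, and $\rho(t)=|t|-1/2$ otherwise. Minimize the convex function
$$F(b,\tau)=\sum_i\tau\,\rho\Big(\frac{y_i-x_i^\top b}{\tau}\Big)+\frac{a\tau}2,\qquad b\in\mathbb R^p,\ \tau>0 .$$
If there is no unique minimizer, put $Q_2=k$. Otherwise let $(b,\tau)$ be the minimizer, let $r_i=(y_i-x_i^\top b)/\tau$ and $s=\sqrt a\,\tau$, and put
$$Q_2=k\wedge\min_{0\le j\le k}\Big(j+\#\Big\{i:|r_i|>\frac14+\frac j{4k}\Big\}\Big).$$
Test $Q_2$. Call $y$ *regular* if $Q_2<k$, and call $R=\{i:|r_i|>1\}$ its *clipped set*.

**Step 3 (proposal).** Let $U$ consist of the first $m$ coordinates of a uniform unit vector in $\mathbb R^\nu$. Put
$$M=\operatorname{diag}\big((I_p-\Sigma^{-1})^{1/2},\,I_{m-p}\big),\qquad y^*=(b,0)+sMU .$$

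**Step 4 (correction).** Write $y=X\hat\beta+\hat s\,\omega$, where $\hat\beta$ is the least-squares estimate, $\hat s>0$, and $\omega$ is a unit vector in $V=\operatorname{col}(X)^\perp$. (If the residual vanishes, $F$ has no minimizer and Step 2 has aborted.)

Step 2 is equivariant. The responses $y$ and $\omega$ have the same $r$, $Q_2$ and $R$, while $b(y)=\hat\beta+\hat s\,b(\omega)$ and $s(y)=\hat s\,s(\omega)$. Hence
$$Z:=\frac{y^*-(\hat\beta,0)}{\hat s}=(b(\omega),0)+s(\omega)MU .$$
Let $g_\omega$ be the density of $Z$, let $g$ be the density of $MU$, and let $\pi(\omega)$ be the probability that $Q_2(\omega)$ passes its test. Define
$$\ell(\omega,z)=\frac{g_\omega(z)}{g(z)}\quad\text{if $\omega$ is regular, }R(\omega)\ne\emptyset\text{ and }0<g_\omega(z)\le s(\omega)^{-m}g(z),$$
and $\ell(\omega,z)=0$ otherwise. For $\Omega$ uniform on the unit sphere of $V$, let
$$h(z)=\mathbb E[\pi(\Omega)\,\ell(\Omega,z)],\qquad \kappa=\mathbb E[\pi(\Omega)\,\mathbf 1\{R(\Omega)=\emptyset\}].$$
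Release $(X^*,y^*)$ with probability
$$1-h(Z)\quad\text{if }R(\omega)=\emptyset,\qquad\qquad \kappa\,\mathbf 1\{\ell(\omega,Z)>0\}\quad\text{if }R(\omega)\neq\emptyset. \tag{3}$$
Otherwise abort.

In (3), the unclipped responses give up at each $z$ exactly the mass that the clipped responses put there. Lemma 4 shows that $h\le\delta$. Neither $h$ nor $\kappa$ has to be computed: Appendix B.1 tosses the required coin using at most one more robust fit.

**Theorem 2 (Privacy).** Method I is $(C\epsilon,C\delta)$-differentially private.

**Theorem 3 (Exactness).** Method I is an exact release, and $m\ge(1-4\eta)n\ge 2p$. If the original design satisfies $\Sigma\succeq(1+3\eta)\Gamma$ and $\max_ix_i^\top\Gamma^{-1}x_i\le\lambda$, then under (1) the method aborts with probability at most $\delta$.

### 3.2 Method II

The parameter is $L\ge p/n$. Put $\lambda=\max(2L,128\Lambda/n)$, define $\eta$ as above, and set
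$$T=\Big\lfloor\frac{\epsilon^2}{L^2\Lambda}\Big\rfloor,\qquad\zeta=\frac{\sqrt p+\sqrt{2\Lambda}}{\sqrt T}.$$
We require $\eta,\zeta\le1/20$.

For a set $S$ of rows, let $\Sigma(S)=\sum_{i\in S}x_ix_i^\top$. For $0\le j\le2k$, call $S$ *$j$-good* if $(1/L-j)\,x_ix_i^\top\preceq\Sigma(S)$ for all $i\in S$. Unions of $j$-good sets are $j$-good, so there is a largest one, $S_j$. It is found by repeatedly deleting violating rows, and $S_j\subseteq S_{j+1}$. The method has three steps.

1. Test $Q_0=k\wedge\min_{0\le j\le k}(j+n-|S_j|)$.
2. Draw $z_1,\dots,z_T$ independently from $\mathcal N(0,\bar\Sigma)$, where $\bar\Sigma=\frac1k\sum_{j=k}^{2k-1}\Sigma(S_j)$. Put
$$\Gamma=\frac{\sum_tz_tz_t^\top}{T(1+\zeta)^2(1+3\eta)}.$$
3. Abort if $\Gamma$ is singular. Otherwise run Method I with $\Gamma$ and $\lambda$.

**Theorem 4 (Privacy).** Method II is $(C\epsilon,C\delta)$-differentially private.

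**Theorem 5 (Exactness).** Method II is an exact release. If the design has leverage at most $L$, then under (1), with probability at least $1-2\delta$, it outputs $m\ge(1-4\eta)n$ rows with $\Sigma^*\succeq(1-4\zeta-3\eta)\Sigma$.

We have $\eta=O(L\Lambda^4/\epsilon^2)$ and $\zeta=O(L(\sqrt{p\Lambda}+\Lambda)/\epsilon)$. Theorem 1(a) therefore follows by running Method II with $\epsilon$ and $\delta$ divided by a constant. Part (b) is proved in Appendix C.

**Remark 1.** The two terms in Theorem 1 have different sources. The term $L/\epsilon^2$ pays for the responses, and Appendix C.1 shows that it is needed even when the design is public. The term $L\sqrt p/\epsilon$ pays for the design.

**Remark 2.** A positive $\delta$ is necessary. If $\delta=0$, any two output laws agree within a factor $e^{n\epsilon}$. For an exact release, the event $\{X^*e_j\ne0,\ |y^*|\le1\}$ has probability tending to zero along $\beta=te_j$, $t\to\infty$. It must then have probability zero at $\beta=0$, so $X^*=0$ almost surely.

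**Remark 3.** In exact real arithmetic, the methods use polynomially many linear-algebra and sampling operations and at most two convex programs. We have not optimized constants or logarithms, and we report no simulations. Exactness relies on (1), as the fixed-X knockoff filter does. The synthetic rows do not resemble individual records, so the features must be chosen before the release.

## 4 FDR Control and Power

Given $X^*$, the analyst holds an ordinary sample from (1). Tests keep their exact levels and confidence sets their exact coverage. On the event in Theorem 1(a), the standard deviation of every least-squares contrast grows by a factor of at most $(1-\alpha)^{-1/2}$. For variable selection we obtain the following.

**Corollary 1 (FDR control).** Apply any knockoff construction and any knockoff statistic to the release of Theorem 1(a), and select nothing if it aborts. This procedure is $(\epsilon,\delta)$-differentially private. Its FDR is at most $q$ for every $X$, $\beta$ and $\sigma$.

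For power, consider the statistic used in the experiments of [3]. Take $D=\lambda_{\min}(\Sigma^*)I$, let $\hat b\in\mathbb R^{2p}$ be the least-squares fit on the augmented design, and set
$$W_j=\operatorname{sgn}(|\hat b_j|-|\hat b_{j+p}|)\,\max(|\hat b_j|,|\hat b_{j+p}|).$$

**Corollary 2 (Power).** Let the design have leverage at most $L$, and let $0<\gamma<1$. Suppose that at least $1/q$ variables satisfy
$$|\beta_j|>2\sigma\sqrt{\frac{2\ln(2p/\gamma)}{(1-\alpha)\lambda_{\min}(\Sigma)}} .$$
Then all of them are selected with probability at least $1-\delta-\gamma$.

The corresponding bound for the non-private filter is the same with $\alpha=\delta=0$.

## A Appendix: Privacy Proofs

Call two laws *close* if they satisfy the inequality of Definition 1 in both directions with parameters $(O(\epsilon),O(\delta))$. Closeness is preserved by post-processing, by a bounded number of adaptive compositions, and by changes of $O(\delta)$ in total variation. Two laws are close if, under each, its log-likelihood ratio against the other is at most $O(\epsilon)$ with probability $1-O(\delta)$ [20].

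We use three standard bounds; see, e.g., [21].

- **(G1)** For standard Gaussian $G$ and symmetric $H$, we have $G^\top HG-\operatorname{tr}H=O(\|H\|_F\sqrt\Lambda+\|H\|\Lambda)$ with probability at least $1-2e^{-\Lambda}$.
- **(G2)** For a uniform unit vector $\Omega$ in dimension $\nu$ and $|v|\le1$, we have $\mathbb P(|v^\top\Omega|>t)\le2e^{-\nu t^2/2}$.
- **(G3)** The singular values of a $T\times p$ standard Gaussian matrix, $T\ge p$, lie in $\sqrt T\pm(\sqrt p+t)$ with probability at least $1-2e^{-t^2/2}$.

In this appendix, implied constants do not depend on $C_0$. The parameter choices give
$$\frac1a\le\lambda,\quad k\lambda\le\frac{3\eta}{C_0},\quad C_0\max(k,\Lambda)\le K\le\frac n{10},\quad p\le\eta n,\quad m\ge(1-4\eta)n. \tag{4}$$
If $Q_1<k$, then exactly $n-k$ rows are kept, and they satisfy
$$|x_i|^2\le\lambda,\qquad\Sigma\succeq(1+\eta)I,\qquad\|M^{-1}\|^2\le2/\eta. \tag{5}$$
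The density of $U$ is $f(u)\propto(1-|u|^2)^{K/2-1}$ on the unit ball.

**Lemma 1.** Suppose a mechanism tests a score and, on passing, runs $\mathcal A$. Suppose that on two inputs the scores differ by at most $2$, and that the outputs of $\mathcal A$ are close if both scores are below $k$. Then the overall outputs are close.

**Proof.** The densities of $Q+\xi$ and $Q'+\xi$ agree within a factor $e^{2\epsilon}$ on their common support. The remaining mass is $O(e^{-\epsilon k/2})=O(\delta)$. If both scores are below $k$, apply composition. Otherwise one input never passes, so the other passes with probability $O(\delta)$. ∎

**Lemma 2 (Stability of the fit).** Consider two neighboring data sets satisfying (5). Suppose that $(b,\tau)$ minimizes $F$ for the first, and that at most $k$ rows have $|r_i|>1/2$. Then the objective $F'$ of the second has a unique minimizer $(b',\tau')$, and
$$|b'-b|^2+a(\tau'-\tau)^2\le144\lambda\tau^2. \tag{6}$$
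Moreover, $|r_i'-r_i|\le1/(4k)$ for every common row with $|r_i|\le1/2$.

**Proof.** Rescale so that $\tau=1$, and let $\psi_i=\rho'(r_i)\in[-1,1]$. The derivative of the $i$-th term of $F$ in the direction $\phi=(\Delta,t)$ is $-\psi_ix_i^\top\Delta-\psi_i^2t/2$. Stationarity therefore means
$$X^\top\psi=0,\qquad|\psi|^2=a. \tag{7}$$
By (7),
$$|\phi|_*^2:=\Delta^\top\Sigma\Delta+at^2=\sum_i(x_i^\top\Delta+\psi_it)^2 .$$
Every row $x$ of either data set satisfies $|x^\top\Delta|+|t|\le\sqrt{2\lambda}\,|\phi|_*$.

Let $J$ be the set of common rows with $|r_i|\le1/2$. It omits at most $k+1$ rows, so
$$\sum_{i\in J}(x_i^\top\Delta+r_it)^2\ge(1-2(k+1)\lambda)|\phi|_*^2\ge\tfrac34|\phi|_*^2. \tag{8}$$

Now restrict to the ball $|\phi|_*\le13\sqrt\lambda$, on which $|t|\le1/10$. Moving from $(b,1)$ to $(b,1)+\phi$ changes $r_i$ by $-(x_i^\top\Delta+r_it)/(1+t)$. For $i\in J$ this is at most $21\lambda\le1/(4k)$ in absolute value, so these rows stay in the quadratic part of $\rho$. The term of such a row exceeds its linearization at $\phi=0$ by exactly
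$$\frac{(x_i^\top\Delta+r_it)^2}{2(1+t)} .$$
All other terms are convex. At $\phi=0$ the gradient of $F$ vanishes, and that of $F'$ differs from it by two terms. Hence
$$F'((b,1)+\phi)-F'(b,1)\ge\tfrac14|\phi|_*^2-3\sqrt\lambda\,|\phi|_* .$$
The right side is positive for $|\phi|_*>12\sqrt\lambda$. By convexity, $F'$ attains its minimum, and every minimizer has $|\phi|_*\le12\sqrt\lambda$. This gives (6).

For uniqueness, note that the Hessian of the terms in $J$ is $(1+t)^{-1}$ times the Gram matrix of $[X_J,\ (r_J-X_J\Delta)/(1+t)]$. This matrix has the same column span as $[X_J,\ r_J]$, which has full column rank by (8). So $F'$ is strictly convex on the ball. ∎

**Lemma 3 (Spherical noise).** Let $A$ be an $m\times m$ matrix, let $H=A^\top A-I$, and let $v\in\mathbb R^m$. Suppose that
$$\|H\|_F\le\gamma,\qquad|\operatorname{tr}H|\le\gamma\sqrt K,\qquad\sqrt\nu\,|v|\le\gamma,$$
where $\gamma\Lambda$ is at most a small absolute constant. Under the law of $AU+v$, the log-likelihood ratio against the law of $U$ is $O(\gamma\Lambda)$ with probability $1-O(\delta)$.

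**Proof.** Write $U=G_1/|G|$, with $G=(G_1,G_2)$ standard Gaussian in $\mathbb R^m\times\mathbb R^K$. Put
$$w=\frac{|AU+v|^2-|U|^2}{1-|U|^2}=\frac{G_1^\top HG_1+2|G|\,v^\top AG_1+|G|^2|v|^2}{|G_2|^2}.$$
When $w<1$, the log-likelihood ratio at $AU+v$ equals
$$-\tfrac12\ln\det(I+H)-\tfrac{K-2}2\ln(1-w). \tag{9}$$
By (G1) and the Gaussian tail bound, with probability $1-O(\delta)$ we have $|G|^2\le2\nu$, the numerator of $w$ is $\operatorname{tr}H+O(\gamma\Lambda)$, and $|G_2|^2=K(1+O(\sqrt{\Lambda/K}))$. On this event,
$$(K-2)w=\operatorname{tr}H+O(\gamma\Lambda),\qquad Kw^2=O(\gamma^2\Lambda),\qquad|w|\le\tfrac12 .$$
Also $\ln\det(I+H)=\operatorname{tr}H+O(\gamma^2)$. The traces cancel in (9), leaving $O(\gamma\Lambda)$. ∎

**Lemma 4 (The correction is small).** Assume (5). Then:

(i) $\kappa\ge1-\delta$.

(ii) $h(z)\le\delta$ for every $z$.

(iii) For every regular $\omega$ with $R(\omega)\ne\emptyset$, we have $\mathbb P(\ell(\omega,Z)=0)=O(\delta)$.

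**Proof.** Let $\Pi$ be the orthogonal projection onto $V$. If $o$ is supported on at most $k$ rows, (5) gives
$$|X^\top o|\le\sqrt\lambda\,|o|_1\le\sqrt{k\lambda}\,|o|,\qquad|\Pi o|^2\ge(1-k\lambda)|o|^2\ge\tfrac12|o|^2. \tag{10}$$

(i) Suppose that $\max_i|\omega_i|\le1/(4\sqrt a)$. Then $(b,\tau)=(0,a^{-1/2})$ satisfies (7), with all $|r_i|\le1/4$. It is the unique minimizer, by Lemma 2 applied to two equal data sets. So $Q_2=0$ and $R=\emptyset$. By (G2), $\Omega$ violates the supposition with probability at most $2ne^{-\nu/(32a)}\le2ne^{-2\Lambda}\le\delta$.

(ii) Let $R$ be a set of $j$ rows, $1\le j<k$. By (10), the space $V_R=\operatorname{span}\{\Pi e_i:i\in R\}$ has dimension $j$. Put
$$\theta_R(\omega)=\operatorname{dist}(\omega,V_R)^2=\min_{b}\sum_{i\notin R}(\omega_i-x_i^\top b)^2 .$$
If $\omega$ is regular with clipped set $R$, then (7) gives $\theta_R(\omega)\le\tau^2(a-j)=s(\omega)^2(1-j/a)$. Therefore
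$$\ell(\omega,z)\le s(\omega)^{-m}\le e^{-jm/(2a)}\,\theta_R(\omega)^{-m/2}. \tag{11}$$
The variable $\theta_R(\Omega)$ has law $\mathrm{Beta}(\frac{\nu-j}2,\frac j2)$. Since $\nu-m=K\ge j+4$, its negative moment is finite:
$$\mathbb E\,\theta_R(\Omega)^{-m/2}=\frac{\mathrm B(\frac{K-j}2,\frac j2)}{\mathrm B(\frac{\nu-j}2,\frac j2)}\le n^{j/2}.$$
The inequality holds because the gamma function increases on $[2,\infty)$ and its logarithmic derivative at $x$ is at most $\ln x$. Put $q_j=e^{-jm/(2a)}\,\mathbb E\,\theta_R(\Omega)^{-m/2}$. A regular response has fewer than $k$ clipped rows, and $m/(2a)\ge32\Lambda$. Summing (11) over $R$ gives
$$h(z)\le\sum_{1\le|R|<k}q_{|R|}\le\sum_{j\ge1}\big(n^{3/2}e^{-32\Lambda}\big)^j\le\delta. \tag{12}$$

(iii) Let $b,\tau,s,\psi$ be the fit for $\omega$, and write $\omega=Xb+\tau\psi+o$. The vector $o$ is supported on $R(\omega)$, where its signs are those of $\psi$. By (7) and $X^\top\omega=0$, we have $b=-\Sigma^{-1}X^\top o$ and $\omega=\tau\psi+\Pi o$. Taking norms,
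$$1-s^2=2\tau|o|_1+|\Pi o|^2. \tag{13}$$
Now $Z=M(sU+v)$ with $v=M^{-1}(b,0)$. By (4), (5) and (10),
$$|v|\le\sqrt{2\lambda/\eta}\,|o|_1\le|o|_1,\qquad|v|^2\le\tfrac14|o|^2\le\tfrac12|\Pi o|^2 .$$
By (G1) and (G2), with probability $1-O(\delta)$ we have $|U|^2\ge1/2$ and $|v^\top U|\le|v|\sqrt{2\Lambda/\nu}$. Since $s=\sqrt a\,\tau$ and $a\Lambda/\nu\le1/64$, the latter gives $2s|v^\top U|\le\tau|o|_1$. Using (13),
$$|sU+v|^2\le s^2|U|^2+\tfrac12(1-s^2)\le|U|^2 .$$
Hence $g_\omega(Z)/g(Z)=s^{-m}f(U)/f(sU+v)$ lies in $(0,s^{-m}]$, so $\ell(\omega,Z)>0$. ∎

### A.1 Method I (Theorem 2)

**Proof.** Fix two neighbors. Their lists of kept rows differ by at most one deletion and one insertion, so $Q_1$ changes by at most $1$. By Lemma 1 we may assume that both lists have $n-k$ rows and satisfy (5). The later steps ignore the order of the rows, so we may treat the lists as neighbors.

If $Q_2<k$ is attained at level $j$, Lemma 2 applies, and using level $j+1$ for the neighbor gives $Q_2'\le Q_2+2$. This inequality is trivial if $Q_2=k$. By symmetry and Lemma 1, we may assume that both responses are regular. By Lemma 4, Step 4 then changes each output law by $O(\delta)$ in total variation. It remains to compare the two proposals.

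One affine map sends the first proposal to $AU+v$ and the second to $U$, where
$$A=\frac s{s'}M'^{-1}M,\qquad v=\frac1{s'}M'^{-1}(b-b',0).$$
Let $\gamma=\sqrt{n\lambda/(a\eta)}=\sqrt{128/C_0}\;\epsilon/\Lambda$. By (5) and (6),
$$\sqrt\nu\,|v|=O(\gamma),\qquad(s/s')^2-1=O(\sqrt{\lambda/a})=O(\gamma\sqrt{\eta/n}).$$
Also $\|\Sigma^{-1}-\Sigma'^{-1}\|_{\rm tr}\le\|\Sigma-\Sigma'\|_{\rm tr}\le2\lambda$. Thus $AA^\top=(s/s')^2(I+E)$ with $\|E\|_{\rm tr}\le4\lambda/\eta=O(\gamma^2)$. Since $AA^\top$ and $A^\top A$ have the same eigenvalues, $H=A^\top A-I$ satisfies
$$\|H\|_F=O(\gamma),\qquad|\operatorname{tr}H|=O(\gamma\sqrt{\eta n})=O(\gamma\sqrt K).$$
Lemma 3 bounds the log-likelihood ratio by $O(\gamma\Lambda)=O(\epsilon)$ with probability $1-O(\delta)$. The same holds with the two inputs exchanged. ∎

### A.2 Method II (Theorem 4)

**Proof.** By composition with Theorem 2, it suffices to treat the first two steps. We follow the argument of [15].

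Let the neighbors differ in row $i$. If $S$ is $j$-good, then
$$\Sigma(S\setminus\{i\})\succeq\Big(1-\frac1{1/L-j}\Big)\Sigma(S),$$
so $S\setminus\{i\}$ is $(j+1)$-good. Hence $S_j\setminus\{i\}\subseteq S'_{j+1}$, and symmetrically. It follows that $Q_0$ changes by at most $2$. By Lemma 1 we may assume that both scores are below $k$, so that $S_k$ and $S_k'$ each omit at most $k$ rows.

Every row $x$ in $S_{2k}$ has $xx^\top\preceq2L\,\Sigma(S_{2k})$. Consequently $\bar\Sigma\succeq\Sigma(S_k)\succeq(1-2kL)\Sigma(S_{2k})$, and $xx^\top\preceq4L\bar\Sigma$. The same holds for the neighbor. Averaging the inclusions over $j$ gives
$$\bar\Sigma-\bar\Sigma'\preceq P:=\tfrac1k\,\Sigma'(S'_{2k}\setminus S'_k)+\mathbf 1\{i\in S_{2k}\}\,x_ix_i^\top\preceq4L(\bar\Sigma'+\bar\Sigma).$$
Likewise $\bar\Sigma'-\bar\Sigma\preceq P'$, with $P'$ defined symmetrically. So $\bar\Sigma$ and $\bar\Sigma'$ agree within a factor of $2$ and have the same range.

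Choose coordinates on this range in which $\bar\Sigma'=I$, and write $\bar\Sigma=I+H$. Then $\operatorname{tr}P$ and $\operatorname{tr}P'$ are at most $12L$, and $-P'\preceq H\preceq P$. Thus $\|H\|_{\rm tr}\le24L$. The log-likelihood ratio of the $T$ samples is
$$\tfrac12\sum_{t\le T}\big(G_t^\top HG_t-\ln\det(I+H)\big),$$
with $G_t$ independent standard Gaussian vectors. By (G1), it is $O(TL^2+L\sqrt{T\Lambda}+L\Lambda)=O(\epsilon)$ with probability $1-O(\delta)$. The reverse direction is symmetric. ∎

## B Appendix: Exactness and FDR Control Proofs

### B.1 Method I (Theorem 3)

**Proof.** Step 1 does not look at $y$. Condition on its passing. The kept rows follow (1), so $\hat\beta$, $\hat s$ and $\omega$ are independent, with
$$\hat\beta\sim\mathcal N(\beta,\sigma^2\Sigma^{-1}),\qquad\hat s^2\sim\sigma^2\chi^2_\nu,\qquad\omega\text{ uniform on the unit sphere of }V .$$
The vector $Z$ and the decision to release depend only on $\omega$ and the internal randomness. They are therefore jointly independent of $(\hat\beta,\hat s)$.

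If $\omega$ is regular and $R(\omega)=\emptyset$, then (7) gives $b(\omega)=0$ and $s(\omega)=1$, so $g_\omega=g$. By (3), the density of $Z$ on the event of release is
$$\kappa\,g(z)(1-h(z))+\kappa\,g(z)\,\mathbb E[\pi(\Omega)\ell(\Omega,z)]=\kappa\,g(z).$$
Thus a release occurs with probability $\kappa$, whatever $(\beta,\sigma)$ is.

Given a release, $y^*$ has the law of $(\hat\beta,0)+M\hat sU$, with $\hat\beta$, $\hat s$ and $U$ independent. Since $\hat sU\sim\mathcal N(0,\sigma^2I_m)$, this law is Gaussian, with mean $(\beta,0)=X^*\beta$ and covariance
$$\sigma^2\big(\operatorname{diag}(\Sigma^{-1},0)+M^2\big)=\sigma^2I_m .$$

The bound on $m$ is in (4). Under the last hypothesis of the theorem, $\lambda_{\min}(\Sigma^\circ)\ge1+3\eta-k\lambda\ge1+2\eta$, so $Q_1=0$. The probability of release is then $\kappa\ge1-\delta$. ∎

**Tossing the coins in (3).** For a coin of bias $\kappa$, run Step 2 on a fresh standard Gaussian response. Return heads if it passes with an empty clipped set.

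For a coin of bias $h(z)$, choose a set $R$ with $1\le|R|<k$ with probability $q_{|R|}$, by first drawing its size $j$. With the remaining probability return tails; this is possible by (12). Next draw $\Omega$ from the uniform law tilted by $\theta_R^{-m/2}$. Under this law $\theta_R\sim\mathrm{Beta}(\frac{K-j}2,\frac j2)$, and the directions of the components in $V_R$ and $V\cap V_R^\perp$ are uniform, all three being independent. Return heads with probability
$$\mathbf 1\{R(\Omega)=R\}\,\pi(\Omega)\,\ell(\Omega,z)\,\theta_R(\Omega)^{m/2}e^{jm/(2a)},$$
which is at most $1$ by (11). Summing over $R$ shows that heads has probability exactly $h(z)$.

### B.2 Method II (Theorem 5)

**Proof.** The first two steps do not look at $y$. Exactness follows from Theorem 3 by conditioning on $\Gamma$.

If the leverage is at most $L$, then $S_0$ contains all rows, so $Q_0=0$ and $\bar\Sigma=\Sigma$. By (G3), with probability at least $1-\delta$,
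$$(1-\zeta)^2\Sigma\preceq\frac1T\sum_tz_tz_t^\top\preceq(1+\zeta)^2\Sigma .$$
On this event $(1+3\eta)\Gamma\preceq\Sigma$ and $\Gamma\succeq(1-4\zeta-3\eta)\Sigma\succeq\Sigma/2$. In particular $x_i^\top\Gamma^{-1}x_i\le2L\le\lambda$. Theorem 3 now applies, and a release has $\Sigma^*=\Gamma$. ∎

### B.3 The Knockoff Filter (Corollaries 1 and 2)

**Proof.** Privacy follows by post-processing. A nonempty output has $\Sigma^*\succ0$ and $m\ge2p$, so the FDR bound of [1] applies conditionally on $X^*$. This proves Corollary 1.

For Corollary 2, condition on an $X^*$ with $\Sigma^*\succeq(1-\alpha)\Sigma$. As in [3, Lemma 1], the eigenvalues of the augmented Gram matrix are those of $D$ and $2\Sigma^*-D$. They are all at least $\lambda_{\min}(\Sigma^*)$.

Let $2t$ be the bound in the corollary. With probability at least $1-\gamma$, all $2p$ entries of $\hat b-(\beta,0)$ are at most $t$ in absolute value. Then every $W_j\ge-t$, and $W_j>t$ whenever $|\beta_j|>2t$. The smallest of these latter statistics satisfies (2), so all the corresponding variables are selected. ∎

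## C Appendix: Lower Bound Proofs

We prove Theorem 1(b). Fix $\sigma=1$, and assume without loss of generality that $\alpha\le1/2$.

**Lemma 5.** For any exact release and any design with $\Sigma\succ0$, we have $\Sigma^*\preceq\Sigma$ almost surely. If $\Sigma^*\succ0$ and $\beta^*$ is the least-squares estimate from the output, then, given $X^*$,
$$\beta^*-\hat\beta\sim\mathcal N\big(0,\ (\Sigma^*)^{-1}-\Sigma^{-1}\big).$$

**Proof.** The estimate $\hat\beta$ is complete and sufficient for the joint law of $(y,X^*,y^*)$. By Basu's theorem it is independent of $X^*$.

Put $B=I-X^*\Sigma^{-1}X^{*\top}$. Let $\varphi$ be a bounded function supported on a bounded set of matrices with a fixed number of rows. Exactness and independence give, for all $\beta$ and $t$,
$$\mathbb E_\beta\Big[\varphi(X^*)\big(e^{it^\top y^*}-e^{it^\top X^*\hat\beta-t^\top Bt/2}\big)\Big]=0 .$$
By sufficiency and completeness, the same holds conditionally on $\hat\beta$. So the second exponential is the characteristic function of $y^*$ given $(X^*,\hat\beta)$. Its modulus is at most $1$, so $B\succeq0$, which is equivalent to $\Sigma^*\preceq\Sigma$. Thus $y^*-X^*\hat\beta\sim\mathcal N(0,B)$ given $X^*$. Multiplying by $(\Sigma^*)^{-1}X^{*\top}$ finishes the proof. ∎

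### C.1 The Cost of the Responses

We show that $\alpha\ge c\min(1,L/\epsilon^2)$.

Let $N=\lceil1/L\rceil$. Take each coordinate vector $N$ times as a row, and let the other rows be zero. Then $\Sigma=NI$ and the leverage is at most $L$. Let $y\sim\mathcal N(0,I)$ and $t=3\sqrt{2\alpha/N}$. Let $E(y)$ be the set of outputs with $\Sigma^*\succ0$ and $|\beta_1^*-\hat\beta_1(y)|\le t$. By Lemma 5,
$$\mathbb P(\mathcal M(X,y)\in E(y))\ge0.89. \tag{14}$$

Put $r=\lfloor\min(1/\epsilon,\sqrt N)\rfloor$. Obtain $y'$ by adding $1/10$ to the responses in a uniformly random set $S$ of $r$ of the rows equal to $e_1$. Applying Definition 1 $r$ times, conditionally on $(y,S)$, gives
$$\mathbb P(\mathcal M(X,y')\in E(y))\ge0.89/e-r\delta\ge0.3 .$$

For an independent copy $S'$ of $S$, the $\chi^2$-divergence of $y'$ from $y$ is
$$\mathbb E\,e^{|S\cap S'|/100}-1\le\exp\big((e^{1/100}-1)r^2/N\big)-1\le0.011 .$$
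Here we bounded the hypergeometric moment generating function by the binomial one [22]. The total variation distance is therefore below $0.06$, and (14) gives $\mathbb P(\mathcal M(X,y')\in E(y'))\ge0.83$.

Since $0.3+0.83>1$, the sets $E(y)$ and $E(y')$ intersect with positive probability. But $\hat\beta_1(y')-\hat\beta_1(y)=r/(10N)$. Hence $r/(10N)\le2t$, that is,
$$\alpha\ge\frac{r^2}{7200N}\ge c\min(1,L/\epsilon^2).\qquad∎$$

### C.2 The Cost of the Design

We show that $\alpha\ge c\min(1,L\sqrt p/\epsilon)$. By C.1 we may assume that $\epsilon\sqrt p$ exceeds a large constant. In particular $p$ is large and $1/\epsilon\le\sqrt p$. Put
$$d=\lfloor p/2\rfloor,\qquad N=\lceil10^5/L\rceil,\qquad r=\min\big(Np,\ \lfloor d^{3/2}/(16\epsilon)\rfloor\big),$$
so that $120000\,d\le r\le p^2$. Suppose for a contradiction that $\alpha\le r/(2900Np)$.

*The design.* Let $\Theta\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries. For $i\le r$, let $u_i,w_i$ be independent standard Gaussian vectors in $\mathbb R^d$. Put $v_i=\Theta u_i+w_i$ and $x_i=(u_i,v_i)$, with a zero appended if $p$ is odd. Add $N$ copies of each row $\sqrt p\,e_j$, and fill up with zero rows. This uses at most $2Np\le n$ nonzero rows. Run the mechanism with an independent $y\sim\mathcal N(0,I)$.

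*Accuracy.* Let $\Sigma_{vu}=\sum_{i\le r}v_iu_i^\top$, an off-diagonal block of $\Sigma$. We have
$$\mathbb E\|\Sigma_{vu}-r\Theta\|_F^2\le r\,\mathbb E|v_1|^2|u_1|^2\le3rd^2 .$$
By Markov's inequality, (G3) and chi-square tail bounds, the following hold together with probability at least $0.95$:
$$\|\Sigma_{vu}-r\Theta\|_F\le\frac{r\sqrt d}{20},\qquad\|\Theta\|_F\ge0.9\sqrt d,\qquad\|\Theta\|\le3,$$
$$\max_{i\le r}|x_i|^2\le32p,\qquad\Big\|\sum_{i\le r}x_ix_i^\top\Big\|\le144r .$$
On this event $NpI\preceq\Sigma\preceq145NpI$, and the leverage is at most $L$.

By hypothesis and Lemma 5, with overall probability at least $0.85$ we also have $\|\Sigma^*-\Sigma\|\le145\alpha Np\le r/20$. The corresponding block of $\Sigma^*$ then satisfies $\|\Sigma^*_{vu}/r-\Theta\|_F\le\sqrt d/10$.

Let $\hat\Theta=\Sigma^*_{vu}/\|\Sigma^*_{vu}\|_F$, or $0$ if the block vanishes. On the event just described, $\langle\hat\Theta,\Theta\rangle\ge0.7\sqrt d$. Using Cauchy–Schwarz on its complement,
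$$\mathbb E\langle\hat\Theta,\Theta\rangle\ge(0.85\cdot0.7-\sqrt{0.15})\sqrt d\ge\sqrt d/5 .$$

The gradient of the log posterior density of $\Theta$ given $X$ is $\sum_{i\le r}w_iu_i^\top-d\Theta$. It has posterior mean zero, and $\hat\Theta$ is conditionally independent of $\Theta$ given $X$. With $Y_i=w_i^\top\hat\Theta u_i$, we obtain
$$\sum_{i\le r}\mathbb E\,Y_i=d\;\mathbb E\langle\hat\Theta,\Theta\rangle\ge d^{3/2}/5. \tag{15}$$

*Privacy.* Let $\hat\Theta'$ be computed with $x_i$ replaced by $0$, and put $Y_i'=w_i^\top\hat\Theta'u_i$. Since $\hat\Theta'$ is independent of $(u_i,w_i)$, we have $\mathbb EY_i'=0$ and $\mathbb EY_i'^2\le1$. Both $|Y_i|$ and $|Y_i'|$ are at most $|w_i||u_i|$.

Condition on everything except the mechanism's randomness, and apply Definition 1 to the tails of the positive and negative parts. This gives
$$\mathbb EY_i\le\mathbb EY_i'+(e^\epsilon-1)\,\mathbb E|Y_i'|+2\delta\,\mathbb E|w_i||u_i|\le2\epsilon+2\delta d\le3\epsilon .$$
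With (15) we get $r\ge d^{3/2}/(15\epsilon)$, contrary to the choice of $r$. Hence
$$\alpha>\frac r{2900Np}\ge c\min(1,L\sqrt p/\epsilon).$$
Together with C.1, this proves Theorem 1(b). ∎
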